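# Donor-Based Pattern-Mixture Models with Frequent Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donor-based restrictions identify the outcomes of patients who drop out by borrowing, one visit at a time, from patients who stay longer. We ask what these restrictions identify when the same population is measured more and more often. The $k$-nearest-case estimand converges for every dropout hazard exactly when the donor window keeps a positive length in calendar time. When the window shrinks, as it does for the neighboring-case restriction, the answer depends on the roughness of the trajectories. Smooth trajectories give missing at random, diffusions acquire a drift up the gradient of the log-hazard, and rough Gaussian trajectories give the worst-case bound. For a generic history-dependent hazard, every value between the no-assumption bounds is a limit point. For arbitrary donor sets, one combinatorial quantity determines, up to constants, how much a restriction amplifies small departures from completely random dropout.

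## 1 Introduction

A longitudinal study with dropout cannot be analyzed without an untestable assumption about the unrecorded outcomes. Pattern-mixture models state this assumption by naming the patients from whom each missing conditional distribution is borrowed. The complete-case (CC) restriction uses the completers (Little, 1993). The available-case (AC) restriction uses everyone still observed, and is equivalent to missing at random, or MAR (Molenberghs et al., 1998). The neighboring-case (NC) restriction uses those last seen at the visit being imputed (Thijs et al., 2002). Chen and Sadinle (2019) placed all three in a class of *donor-based* restrictions. They also introduced the $k$-nearest-case ($k$NC) family, which runs from NC to AC, and used it for sensitivity analysis.

These restrictions count visits, whereas patients change and leave in calendar time. Adding visits therefore changes the estimand. Later extensions keep the set of variables fixed (e.g., Chen, 2022; Simas et al., 2026), and continuous-time methods start from other assumptions (e.g., Scharfstein et al., 1999; Hogan et al., 2004; Aue et al., 2026). The closest work studies time discretization under sequential ignorability (Zhang et al., 2011; Sun and Crawford, 2023), which corresponds to AC.

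Here we fix a population in continuous time and let the number of visits grow. We know of no earlier study of this limit for NC, $k$NC or general donor sets.

*Main Contributions.*

1. We show that donor windows of positive calendar length have a limit for every hazard, and we compute it (Theorem 1).
2. For shrinking windows we prove a trichotomy: the same restriction becomes MAR, a change of drift, or the worst-case bound (Theorem 2).
3. We show that for shrinking windows an arbitrarily small change of the hazard can move the limit anywhere between the no-assumption bounds. Generically there is no limit (Theorem 3), and honest confidence intervals are uninformative (Corollary 4).
4. We determine the sensitivity of every donor-based restriction for monotone missingness to small departures from completely random dropout (Theorem 5).

*Outline.* Section 2 places donor-based restrictions on a visit schedule. Section 3 states the results, Section 4 applies them to common longitudinal models, and Section 5 discusses their scope. Proofs are in the appendices.

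## 2 Donor-Based Restrictions on a Visit Schedule

### 2.1 Setup

Let $X=(X(u))_{0\le u\le1}$ be an $\mathbb R^p$-valued process, and let $(\mathcal F_u)$ be the usual augmentation of its natural filtration. Fix $0<\lambda_-<\lambda_+<\infty$. Let $\Lambda$ be the set of progressively measurable processes with values in $[\lambda_-,\lambda_+]$, with the complete metric $E\int_0^1|\lambda-\lambda'|\,du$.

Given $X$, the dropout time $\tau$ has hazard $\lambda\in\Lambda$. Its conditional survival function and density are
$$S(u)=\exp\Big(-\int_0^u\lambda(r)\,dr\Big),\qquad a(u)=\lambda(u)S(u).$$

The endpoint is $Y=y(X(1))\in[0,1]$, with $y$ measurable. Put
$$\theta_{\rm MAR}=EY,\qquad \theta_-=E\{S(1)Y\},\qquad \theta_+=\theta_-+P(\tau\le1).$$
The last two are the no-assumption bounds (Manski, 1989), obtained by giving every dropout the value 0 or the value 1.

**Remark 1.** This construction is MAR in continuous time, but it serves only to generate the observed data. Any nonignorable model with the same observed-data distribution gives the same donor-based estimands.

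### 2.2 Identifying assumptions

Visits occur at $u_s=s/d$, for $s=0,\dots,d$. Write $X_s=X(u_s)$ and $T=\max\{s\le d:u_s<\tau\}$, so that we observe $(X_{\le T},T)$. Let $E_s$ denote expectation given $X_{\le s}$, let $D_s=E_s-E_{s-1}$, and let $\|\cdot\|$ be the $L^2(P)$ norm.

**Definition 1** (Chen and Sadinle, 2019). A donor-based restriction chooses nonempty sets $A_{ts}\subseteq\{s,\dots,d\}$ for $t<s$. It equates the distribution of $X_s$ given $(X_{<s},T=t)$ with that of $X_s$ given $(X_{<s},T\in A_{ts})$.

Fix $t$, and let $h_s$ be any positive constant multiple of $P(T\in A_{ts}\mid X)$. By Bayes' rule, the extrapolation distribution of pattern $t$ has density
$$W_{d,t}=\prod_{s=t+1}^d\frac{E_sh_s}{E_{s-1}h_s}\tag{1}$$
relative to the distribution of $X_{>t}$ given $X_{\le t}$. The identified mean of $Y$ is therefore
$$\theta_d=\theta_-+\int_0^1E\big[\{E_{\lfloor dv\rfloor}a(v)\}\,W_{d,\lfloor dv\rfloor}\,Y\big]\,dv.\tag{2}$$

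We say that a sequence of restrictions *has limit $W$* if $W_{d,\lfloor dv\rfloor}\to W(v)$ in $L^1(P)$ for every $v\in(0,1)$, and
$$\theta_d\to\theta[W]:=\theta_-+\int_0^1E\{a(v)W(v)Y\}\,dv.$$
The limit $W=1$ gives $\theta_{\rm MAR}$.

**Example 1** (Complete-case). Here $A_{ts}=\{d\}$ and $h_s=S(1)$, so $W_{d,t}=E_dS(1)/E_tS(1)$.

**Example 2** ($k$-nearest-case). Here $A_{ts}=\{s,\dots,\min(s+k,d)\}$, where $k$ may depend on $d$. NC is $k=0$ and AC is $k=d-1$. Call $w_d=(k+1)/d$ the *donor window*, and put $s^*=d-k-1$. We may take
$$h_s=\frac1{w_d}\int_{u_s}^{u_s+w_d}a(u)\,du\quad(s\le s^*),\qquad h_s=S(u_s)\quad(s>s^*).\tag{3}$$
These variables lie between positive constants that depend only on $\lambda_\pm$.

## 3 Theory

**Assumptions.**

- **(A1)** $X$ is continuous in probability. For each $u>0$, $\mathcal F_u$ is generated by $(X(v))_{v\le u}$ and the null sets.
- **(A2)** For each $\gamma\in\mathbb R$, the martingale $E(e^{\gamma Y}\mid\mathcal F_u)$ has continuous paths. For each $v<1$, the conditional distribution of $Y$ given $\mathcal F_v$ almost surely has 0 and 1 in its support.

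Assumption (A1) lets frequent visits recover the history. Assumption (A2) says that information about the endpoint arrives continuously and never rules out either extreme before the end. Both hold for fractional Brownian motion with $Y=I\{X(1)>0\}$, since this Gaussian process generates a Brownian filtration (Norros et al., 1999).

### 3.1 Windows of Positive Length

**Theorem 1.** *Assume (A1) and $w_d\to w\in(0,1]$. Let $\Psi(u)=P(u<\tau\le u+w\mid\mathcal F_u)$. For every $\lambda\in\Lambda$, the $k$NC restrictions have the limit*
$$W(v)=\frac{\Psi(1-w)}{\Psi(v)}\exp\left[\int_v^{1-w}\frac{E\{a(u)-a(u+w)\mid\mathcal F_u\}}{\Psi(u)}\,du\right]$$
*for $v<1-w$, and $W(v)=1$ otherwise. The CC restrictions have the limit $W(v)=S(1)/E\{S(1)\mid\mathcal F_v\}$.*

In particular, AC converges to MAR. More generally, "borrow from those who leave within the next month" has a meaning that survives refinement of the schedule. No smoothness of the hazard is needed.

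### 3.2 Shrinking Windows

Let $\omega(\delta)=\sup_{|u-v|\le\delta}\|\lambda(u)-\lambda(v)\|^2$. We consider three regimes.

- **(S) Smooth.** $\lambda(u)=\ell(u,X(u))$ for some function $\ell$, and $\omega(\delta)/\delta\to0$ as $\delta\downarrow0$.

- **(D) Diffusive.** $\lambda(u)=\lambda(0)+\int_0^ub(r)\,dr+M(u)$, where $b$ is progressive with $E\int_0^1|b|<\infty$ and $M$ is a càdlàg martingale. The local martingale
$$L(u)=\lambda(u)\exp\Big(-\int_0^u\frac{b(r)}{\lambda(r)}\,dr\Big)$$
is a martingale. The latter is automatic when $b$ is bounded.

- **(R) Rough.** $X$ is a real Gaussian process with continuous paths, and:
  1. $\operatorname{Var}\{X(u)-X(v)\}=V(|u-v|)$, where $V$ is concave, its left derivative satisfies $V'(1)>0$, and $V(\delta)/\delta\to\infty$ as $\delta\downarrow0$.
  2. $\operatorname{Var}X(u)$ is nondecreasing. Either $X(0)$ is constant, or $R(u)=\operatorname{Cov}\{X(0),X(u)\}$ is positive and nonincreasing.
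  3. $\lambda(u)=\ell(X(u))$, where $\ell'$ is continuous, bounded and strictly positive.

**Theorem 2** (Trichotomy). *Consider $k$NC restrictions with $w_d\to0$.*

*(i) If $\lambda(u)=\ell(u,X(u))$, then*
$$\max_tE|W_{d,t}-1|+|\theta_d-\theta_{\rm MAR}|\le C\{\omega(2w_d)/w_d\}^{1/2},$$
*where $C$ depends only on $\lambda_\pm$. Hence under (S) the limit is MAR.*

*(ii) Under (A1) and (D), the limit is $W(v)=L(1)/L(v)$.*

*(iii) Under (R), the imputed final outcome diverges: for all $v\in(0,1)$ and $K<\infty$,*
$$E\big[W_{d,\lfloor dv\rfloor}\,I\{X(1)\le K\}\big]\to0.$$
*If $y(x)\to1$ as $x\to\infty$, then $\theta_d\to\theta_+$.*

None of the three limits depends on how fast the window shrinks. Thus agreement between NC and $k$NC with a fixed $k$ is eventually automatic in these regimes, and is no evidence of robustness.

In case (iii), the distribution of $X$ within every dropout group has a density between fixed positive constants relative to the population distribution. No group of donors is extreme. The divergence comes entirely from composing their conditional distributions.

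The mechanism is as follows. Donors at visit $s$ are about to leave, so their latest innovation is tilted toward a higher hazard. The tilt is proportional to the innovation variance, and NC applies it again with new donors at every visit. The outcome then depends on whether the sum of these variances vanishes, stays of order one, or diverges.

The process $L$ is the martingale factor in the multiplicative decomposition of Itô and Watanabe (1965). Our proof of (ii) is a multiplicative form of Meyer's (1966) approximate Laplacians.

**Remark 2** (The threshold in (iii) is sharp). If $\lambda(u)=\ell(u,X(u))$, $\omega(\delta)=O(\delta)$ and $EY<1$, then $\limsup\theta_d<\theta_+$. So under the other conditions of (iii), with $EY<1$, the worst-case bound is reached if and only if $V$ has infinite slope at zero.

### 3.3 History-Dependent Hazards

We now fix the distribution of $X$ and let the hazard range over $\Lambda$.

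**Theorem 3.** *Assume (A1), (A2) and $w_d\to0$.*

*(a) Let $\lambda\in\Lambda$ and $\theta^*\in[\theta_-(\lambda),\theta_+(\lambda)]$. There are $\lambda_j\to\lambda$ in $\Lambda$ such that $\theta_\infty(\lambda_j)=\lim_d\theta_d(\lambda_j)$ exists for each $j$, and $\theta_\infty(\lambda_j)\to\theta^*$.*

*(b) For all $\lambda$ in a dense $G_\delta$ subset of $\Lambda$, the set of limit points of $\theta_d(\lambda)$ is exactly $[\theta_-(\lambda),\theta_+(\lambda)]$.*

Suppose that (A1) and (A2) hold and $w_d\to w$. Theorems 1 and 3 show that the estimand converges for every hazard if and only if $w>0$. Part (a) also yields an impossibility result in the manner of Bahadur and Savage (1956).

**Corollary 4.** *In the setting of Theorem 3, let $\hat C_n$ be a closed interval computed from $n$ independent patients, each monitored continuously up to $\min(\tau,1)$. Suppose that it covers $\theta_\infty(\lambda)$ with probability at least $1-\alpha$ for every $\lambda\in\Lambda$ at which this limit exists. Then, under every $\lambda\in\Lambda$, it covers each point of $[\theta_-,\theta_+]$ with probability at least $1-\alpha$. Its expected length is at least $(1-\alpha)P(\tau\le1)$ for every $n$.*

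### 3.4 General Donor Sets

Every donor-based restriction is correct when the hazard is a constant $\lambda_0>0$. We now measure how wrong it can be when the hazard is nearly constant.

**Definition 2** (Donor turnover). Let $\mathcal J=\{s>t:d\notin A_{ts}\}$ be the visits whose donors exclude the completers. The *turnover* of pattern $t$ is
$$\kappa_t=\inf_\mu\ \max_{s\in\mathcal J}\ \frac1{|A_{ts}|^2}\sum_{j\in A_{ts}}\frac1{\mu_j},$$
where $\mu$ ranges over positive probability vectors on $\{t+1,\dots,d-1\}$. Set $\kappa_t=0$ if $\mathcal J$ is empty.

When $\mathcal J$ is nonempty, Cauchy–Schwarz gives $\kappa_t\ge1$. In that case $\log\kappa_t$ is the order-two information radius (cf. Sibson, 1969) of the uniform distributions on the donor sets.

**Theorem 5.** *Suppose that each $X_s$, $s\ge1$, has an atomless distribution given $X_{<s}$. There are $c,C>0$, depending only on $\lambda_0$, such that for every $d$, every $t<d$, every donor-based restriction and every $0<\delta\le\lambda_0/2$,*
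$$c\min(1,\delta\sqrt{\kappa_t})\ \le\ \sup_{|\lambda-\lambda_0|\le\delta}E|W_{d,t}-1|\ \le\ C\min(1,\delta\sqrt{1+\kappa_t}).$$
*The supremum is over progressive hazards that are uniformly within $\delta$ of $\lambda_0$.*

For these hazards, the true extrapolation density is $1+O(\delta)$ on the scale of (1). The worst-case bias in total variation is therefore of order $\min(1,\delta\sqrt{\kappa_t})$, up to an additive $O(\delta)$. A sequence of restrictions is stable near completely random dropout, uniformly in $d$, if and only if its turnover is bounded.

**Example 3.** For $k$NC,
$$\Big\lfloor\frac{d-1-t}{k+1}\Big\rfloor\le\kappa_t\le\frac{d-1-t}{k+1}.$$
The upper bound takes $\mu$ uniform. The lower bound applies $|A|^{-2}\sum_{j\in A}\mu_j^{-1}\ge1/\mu(A)$ to disjoint windows.

If all donor sets are singletons, then $\kappa_t$ is the number of distinct donor times other than $d$. Small donor sets are thus harmless for this purpose, provided that they are rarely replaced.

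## 4 Common Longitudinal Models

Let $\lambda(u)=\ell(X(u))$, where $\ell$ takes values in $[\lambda_-,\lambda_+]$ and has two bounded continuous derivatives.

**Markov outcomes.** Let $dX=m(X)\,du+\sigma(X)\,dB$, where $B$ is a Brownian motion and $EX(0)^2<\infty$. Suppose that the coefficients are Lipschitz and $\sigma$ lies between positive constants. Itô's formula and Novikov's condition give (D). By Girsanov's theorem, the NC limit continues each dropout according to
$$dX=\{m+\sigma^2(\log\ell)'\}(X)\,du+\sigma(X)\,dB.$$

For an Ornstein–Uhlenbeck process with invariant density $\varphi$, the imputed process has invariant density proportional to $\ell^2\varphi$. In this sense NC counts the selection twice. The same squaring occurs for locally weighted Monte Carlo proposals (Zanella, 2020).

For a finite-state Markov chain, the limit multiplies the jump rate from $x$ to $x'$ by $\ell(x')/\ell(x)$. This is the change of measure studied by Palmowski and Rolski (2002).

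**Gaussian outcomes.** Brownian, integrated Ornstein–Uhlenbeck and fractional Brownian components have all been fitted to CD4 counts (Taylor et al., 1994; Stirrup et al., 2016). Let $X$ be fractional Brownian motion with Hurst index $H\in(0,1)$, or the stationary Gaussian process with covariance $\exp(-|u|^{2H})$. Take $\ell'>0$ and $Y=I\{X(1)>0\}$. Theorem 2 covers every $H$.

| Index | Limit of NC, and of $k$NC with $k=o(d)$ |
|---|---|
| $H>1/2$ | $\theta_{\rm MAR}$, with error $O(w_d^{H-1/2})$ |
| $H=1/2$ | the mean after adding the drift $\sigma^2(\log\ell)'$ following dropout |
| $H<1/2$ | $\theta_+$: every dropout is assigned $Y=1$ |

The last row holds however weakly the hazard depends on the outcome.

## 5 Discussion

With frequent visits, the gap between NC and MAR depends on the schedule and on the small-scale behavior of the outcome. The analyst has not chosen either as a sensitivity parameter. Specifying the donor window in calendar time gives both a limit and bounded turnover.

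These results do not undermine the schizophrenia analysis of Chen and Sadinle (2019), where five post-randomization visits give $\kappa_t\le4$. They matter for weekly diaries, daily assessments and similar designs.

Our results concern population estimands with equally spaced visits and bounded hazards. The three regimes do not exhaust all processes, and Theorem 3 shows that a limit need not exist outside them. The rough case is proved only for Gaussian outcomes with a monotone hazard. Theorem 5 is local to completely random dropout, and we do not know the corresponding quantity at a general hazard.

## Appendix A: Auxiliary Lemmas

Positive constants $c,C$ may change from line to line and never depend on $d$. Conditional expectations indexed by time are taken in jointly measurable versions.

**Lemma 6.** *Suppose that the $h_s$ in (1) lie in a fixed compact subinterval of $(0,\infty)$. Put $U_s=D_sh_s/E_{s-1}h_s$. Then, with sums over $s>t$,*
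$$\Big|\log W_{d,t}-\sum U_s\Big|\le C\sum U_s^2,\qquad \tfrac12\big(E|W_{d,t}-1|\big)^2\le-E\log W_{d,t}\le C\sum\|D_sh_s\|^2.$$

**Proof.** We have $W_{d,t}=\prod(1+U_s)$, with factors bounded away from zero. Taylor's formula gives the first bound. The others follow from $EU_s=0$ and Pinsker's inequality. $\Box$

**Lemma 7.** *Assume (A1). If $s=s(d)$ satisfies $u_s\to u>0$, and $Z_d\to Z$ in $L^1$, then $E_sZ_d\to E(Z\mid\mathcal F_u)$ in $L^1$.*

**Proof.** By contraction we may take $Z_d=Z$. Approximate $Z'=E(Z\mid\mathcal F_u)$ in $L^1$ by a bounded continuous function of finitely many $X(v_i)$ with $v_i\le u$. Move each $v_i$ to the nearest visit of index at most $s$. This changes the function by $o(1)$ in $L^1$, so $E_sZ'\to Z'$. Finally,
$$E|E_s(Z-Z')|\le E\big|E(Z-Z'\mid\mathcal F_{\max(u,u_s)})\big|\to0$$
by right-continuity of the filtration. $\Box$

By Lemma 7, (2) and dominated convergence, $L^1$ convergence of $W_{d,\lfloor dv\rfloor}$ for each $v$ already implies $\theta_d\to\theta[W]$ under (A1).

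**Lemma 8.** *Assume (A1). Let $m\le m'$ depend on $d$, with $u_m\to v>0$ and $u_{m'}\to v'$. For each $d$, let $f_m,\dots,f_{m'}$ take values in a fixed compact subinterval of $(0,\infty)$. Suppose that $f_s\to f(u)$ in probability whenever $u_s\to u$, and that*
$$E_{s-1}(f_s-f_{s-1})=E_{s-1}\int_{u_{s-1}}^{u_s}\dot f_d(u)\,du,\qquad m<s\le m',$$
*where $\dot f_dI_{(u_m,u_{m'}]}\to\dot fI_{(v,v']}$ in $L^1(du\otimes P)$. Put $\bar f(u)=E\{f(u)\mid\mathcal F_u\}$. Then, in probability,*
$$\prod_{s=m+1}^{m'}\frac{E_sf_s}{E_{s-1}f_s}\to\frac{\bar f(v')}{\bar f(v)}\exp\left[-\int_v^{v'}\frac{E\{\dot f(u)\mid\mathcal F_u\}}{\bar f(u)}\,du\right].$$
*If the $\dot f_d$ are uniformly bounded, so are the products.*

**Proof.** For $m<s\le m'$ and $u\in(u_{s-1},u_s]$, set $\zeta_d(u)=E_{s-1}\dot f_d(u)/E_{s-1}f_{s-1}$. Set $\zeta_d=0$ elsewhere, and let $z_s=\int_{u_{s-1}}^{u_s}\zeta_d$. Then $E_{s-1}f_s=(1+z_s)E_{s-1}f_{s-1}$, so the product equals
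$$\frac{E_{m'}f_{m'}}{E_mf_m}\prod_{s=m+1}^{m'}(1+z_s)^{-1}.$$

The first factor tends to $\bar f(v')/\bar f(v)$ by Lemma 7. Contraction, Lemma 7 and dominated convergence in $u$ show that $\zeta_d$ converges in $L^1(du\otimes P)$ to
$$\zeta(u)=I_{(v,v']}(u)\,E\{\dot f(u)\mid\mathcal F_u\}/\bar f(u).$$
Hence $\sum z_s\to\int\zeta$ and $\max|z_s|\to0$ in probability, while $\sum|z_s|=O_P(1)$. It follows that $\sum\log(1+z_s)\to\int\zeta$.

If the $\dot f_d$ are bounded, then $|z_s|\le C/d$, which gives the last claim. $\Box$

Taking $f_s=S(u_s)$ and $\dot f_d=\dot f=-a$ gives, whenever $u_m\to v>0$,
$$\prod_{s=m+1}^d\frac{E_sS(u_s)}{E_{s-1}S(u_s)}\to\frac{S(1)}{S(v)}\exp\Big(\int_v^1\lambda\Big)=1,\tag{4}$$
boundedly and in probability.

## Appendix B: Proofs

**Proof of Theorem 1.** The CC limit follows from Example 1 and Lemma 7.

For $k$NC, put $t=\lfloor dv\rfloor$ and split (1) at $\max(t,s^*)$. The later factors have product tending to one by (4). If there are earlier factors, apply Lemma 8 with $m=t$, $m'=s^*$ and
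$$f_s=S(u_s)-S(u_s+w_d),\qquad \dot f_d(u)=a(u+w_d)-a(u).$$
The $f_s$ are bounded away from zero because $w>0$, and they converge because $S$ is Lipschitz. The $\dot f_d$ are bounded, and they converge because translation is continuous in $L^1$. Here $\bar f=\Psi$, so we obtain the stated limit in probability. Both products are bounded, so convergence also holds in $L^1$. $\Box$

**Proof of Theorem 2(i) and Remark 2.** Write $w=w_d$. For $v\in[0,1]$, let $v^\circ$ be the last visit time strictly before $v-w$, or 0 if there is none. Then $v-v^\circ\le2w$. If $Z'$ is a function of the visits up to $v^\circ$, orthogonality of martingale differences gives
$$\sum_{s\ge1:\ u_s\ge v-w}\|D_sZ\|^2\le\|Z-Z'\|^2.\tag{5}$$

In the formula for $a(v)$, replace each $\lambda(r)$, $r\le v$, by its value at the last visit not later than $\min(r,v^\circ)$. The result is a function of the visits up to $v^\circ$. Its squared $L^2$ distance from $a(v)$ is at most $C\omega(2w)$. Thus (5) implies
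$$\sum_se_s\le C\omega(2w),\qquad\text{where}\quad e_s=\int_0^{\min(u_s+w,1)}\|D_sa(v)\|^2\,dv.$$
Since $S(u)=1-\int_0^ua$, we have $\|D_sS(u)\|^2\le e_s$ for $u\le\min(u_s+w,1)$. In particular, $\|D_sh_s\|^2\le e_s$ for $s>s^*$.

Now let $s\le s^*$ and $u\in[u_s,u_s+w]$. Then
$$D_sa(u)=\lambda(u^\circ)D_sS(u)+D_sZ(u),\qquad Z(u)=\{\lambda(u)-\lambda(u^\circ)\}S(u),$$
and $\|Z(u)\|^2\le\omega(2w)$. By (3) and Jensen's inequality,
$$\|D_sh_s\|^2\le Ce_s+\frac2w\int_{u_s}^{u_s+w}\|D_sZ(u)\|^2\,du.$$
Summing gives $\sum_s\|D_sh_s\|^2\le C\omega(2w)/w$, and Lemma 6 bounds $E|W_{d,t}-1|$.

The same approximation of $a(v)$ shows that $\|E_{\lfloor dv\rfloor}a(v)-a(v)\|^2\le C\omega(2w)$. Together with (2), this bounds $|\theta_d-\theta_{\rm MAR}|$.

If $\omega(\delta)=O(\delta)$, Lemma 6 gives $-E\log W_{d,t}\le C$. Since $E(\log W_{d,t})_+\le1$, also $E|\log W_{d,t}|\le C$. Put $q=E(1-Y)>0$. Jensen's inequality under the probability $(1-Y)P/q$ gives
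$$E\{W_{d,t}(1-Y)\}\ge qe^{-C/q}.$$
Remark 2 now follows from the identity
$$\theta_+-\theta_d=\int_0^1E\big[\{E_{\lfloor dv\rfloor}a(v)\}\,W_{d,\lfloor dv\rfloor}\,(1-Y)\big]\,dv\tag{6}$$
and the positive lower bound on $a$. $\Box$

**Proof of Theorem 2(ii).** Put $\dot a=S(b-\lambda^2)$. Integration by parts shows that $a(u)-\int_0^u\dot a$ is a local martingale. It is dominated by an integrable variable, so it is a martingale. Under (A1) the filtration is also left-continuous at each $u>0$. Hence $a$ is continuous in $L^1$ on $(0,1]$.

Apply Lemma 8 with $m=\lfloor dv\rfloor$, $m'=s^*$ and $f_s=w_d^{-1}\int_{u_s}^{u_s+w_d}a$. Then $f(u)=a(u)$, and
$$f_s-f_{s-1}=\frac1{w_d}\int_{u_{s-1}}^{u_s}\{a(u+w_d)-a(u)\}\,du.$$
By the martingale property we may take $\dot f_d(u)=w_d^{-1}\int_u^{u+w_d}\dot a$. These averages converge to $\dot a$ in $L^1(du\otimes P)$. Using (4) for the factors after $s^*$, we obtain
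$$W_{d,\lfloor dv\rfloor}\to\frac{a(1)}{a(v)}\exp\Big\{-\int_v^1\Big(\frac b\lambda-\lambda\Big)\Big\}=\frac{L(1)}{L(v)}$$
in probability. Both sides have mean one, so Scheffé's lemma gives convergence in $L^1$. $\Box$

**Proof of Theorem 2(iii).** Fix $v\in(0,1)$, and write $t=\lfloor dv\rfloor$ and $w=w_d$. Constants may depend on $v$, $\ell$ and the distribution of $X$.

**Part 1: the effect of one innovation.** Let $\Delta_j=X_j-X_{j-1}$. For $u\ge u_j$,
$$\operatorname{Cov}\{\Delta_j,X(u)\}=\tfrac12(\operatorname{Var}X_j-\operatorname{Var}X_{j-1})+\tfrac12\int_{u_{j-1}}^{u_j}V'(u-r)\,dr>0.\tag{7}$$

Consider the covariance matrix of $(X_0,\Delta_1,\dots,\Delta_s)$, omitting $X_0$ if it is constant. Its off-diagonal entries are nonpositive, because $V$ is concave and $R$ is nonincreasing. Its row sums are covariances with $X_s$, so they are positive. The matrix is therefore strictly diagonally dominant. The inverse of each principal submatrix is given by a Neumann series with nonnegative terms, and these terms increase when the submatrix is enlarged.

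Regress $\Delta_s$ on some of the other coordinates, and standardize the residual. By the preceding paragraph, this residual is a nonnegative combination of the centered coordinates. Adding regressors cannot decrease any coefficient, since it also lowers the residual variance.

Let $m_n$ be the sum of these coefficients when the regressors are the preceding $n-1$ increments. It does not depend on $s$, and it is nondecreasing in $n$. Let $\Sigma_n$ be the covariance matrix of $n$ consecutive increments. Gram–Schmidt orthogonalization and Cauchy–Schwarz give
$$nm_n^2\ge\sum_{i\le n}m_i^2=\mathbf1^\top\Sigma_n^{-1}\mathbf1\ge\frac{n^2}{\mathbf1^\top\Sigma_n\mathbf1}=\frac{n^2}{V(n/d)}.$$

Define $\xi_s=D_sX_s/\|D_sX_s\|$ and $\phi_s(u)=\operatorname{Cov}\{X(u),\xi_s\}$. The coefficients of the last $n$ increments in $\xi_s$ sum to at least $m_n$. By (7), $\phi_s$ is positive and nonincreasing on $[u_s,1]$, and on that interval
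$$\phi_s(u)\ge\frac1{2d}\sqrt{\frac n{V(n/d)}}\;V'(u-u_s+n/d),\qquad1\le n\le s.\tag{8}$$

We need three further facts. The first is
$$\int_{u_s}^1\phi_s(u)\,du\le C\phi_s(1).\tag{9}$$
It suffices to check this for $R$ and for the functions in (7). For $R$, use the constant $R(0)/R(1)$. For (7), use $\int_{u_s}^1V'(u-r)\,du\le V(1)$ and $V'(1-r)\ge V'(1)$.

Second, taking $n=s$ in (8) gives
$$\phi_s(1)\ge cd^{-1/2},\qquad s>t.\tag{10}$$

Third,
$$\Gamma_d:=\sqrt d\,\min\{\phi_s(u):t<s\le s^*,\ u_s\le u\le u_s+w\}\to\infty.\tag{11}$$
To see this, fix $0<\delta<v$ and take $n=\lceil\delta d/2\rceil$ in (8). This yields
$$\liminf_d\Gamma_d\ge8^{-1/2}\,V'(\delta)\sqrt{\delta/V(\delta)}.$$
If the right side were bounded on $(0,v)$, then $(\sqrt V)'(\delta)\le C\delta^{-1/2}$ almost everywhere there. Integration would give $V(\delta)\le C\delta$, contrary to (R).

**Part 2: the drift of the imputed innovations.** Let $Q=W_{d,t}\cdot P$. The operators $E_s$ continue to refer to $P$. Under $Q$, the conditional density of $\xi_s$ given $X_{<s}$ is at most $C$ times the standard normal density. Its conditional mean $\alpha_s$ is zero for $s\le t$, and otherwise
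$$\alpha_s=E_{s-1}(\xi_sh_s)/E_{s-1}h_s.$$

Put $r_s=\int_0^1|\phi_s(u)|\,du$. Bessel's inequality gives $\sum_s\phi_s(u)^2\le C$, and hence $\sum_sr_s^2\le C$.

Under $P$, the process $X-\phi_s\xi_s$ is independent of $\xi_s$ and determines $X_{<s}$. Gaussian integration by parts in $\xi_s$ therefore gives
$$E_{s-1}\{\xi_sS(u)\}=-E_{s-1}\Big\{S(u)\int_0^u\ell'(X(r))\phi_s(r)\,dr\Big\}\ge-Cr_s.$$
Applied to $a(u)=\ell(X(u))S(u)$ with $u\ge u_s$, it gives
$$E_{s-1}\{\xi_sa(u)\}\ge c\,\phi_s(u)\,E_{s-1}\ell'(X(u))-Cr_s.$$

Let $\bar\sigma^2=\max_u\operatorname{Var}X(u)$, and define the positive nonincreasing function
$$\chi(x)=\tfrac12\min\{\ell'(z):|z|\le x+\bar\sigma\}.$$
Conditional normality implies $E_{s-1}\ell'(X(u))\ge\chi(|E_{s-1}X(u)|)$. By (3), there is a constant $C_0$ such that $\beta_s:=\alpha_s+C_0r_s\ge0$ for all $s\ge1$, and
$$\beta_s\ge\frac{c\,\Gamma_d}{\sqrt d}\cdot\frac1w\int_{u_s}^{u_s+w}\chi(|E_{s-1}X(u)|)\,du,\qquad t<s\le s^*.\tag{12}$$

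**Part 3: accumulation.** For $1\le s\le d+1$, write
$$E_{s-1}X(u)=\sum_{1\le j<s}\phi_j(u)\beta_j+N_s(u),$$
where
$$N_s(u)=E_0X(u)+\sum_{1\le j<s}\phi_j(u)(\xi_j-\alpha_j-C_0r_j).$$
The $\xi_j-\alpha_j$ are $Q$-martingale differences with bounded variances. Together with Cauchy–Schwarz for the terms in $r_j$, this gives $E_QN_s(u)^2\le C$ for all $s$ and $u$. In particular,
$$X(1)=\Xi+N_{d+1}(1),\qquad\Xi:=\sum_{j=1}^d\phi_j(1)\beta_j\ge0.$$
It suffices to show that $\Xi\to\infty$ in $Q$-probability.

Let $\nu$ be the uniform probability on pairs $(s,u)$ with $t<s\le s^*$ and $u\in[u_s,u_s+w]$. Note that $(s^*-t)/d\to1-v>0$. Put $\bar N=\int|N_s(u)|\,d\nu$, so that $E_Q\bar N\le C$. Positivity and monotonicity of the $\phi_j$, followed by (9), give
$$\int|E_{s-1}X(u)|\,d\nu\le\frac Cd\sum_j\beta_j\sum_{s=j+1}^d\phi_j(u_s)+\bar N\le C\Xi+\bar N.$$
By Markov's inequality, the integrand is at most $2C\Xi+2\bar N$ on a set of $\nu$-probability at least one half. Now (10) and (12) imply
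$$\Xi\ge c\,\Gamma_d\,\chi(2C\Xi+2\bar N).$$

By (11), for each fixed $K'$ the event $\{\Xi\le K',\ \bar N\le K'\}$ is null for large $d$. Thus $\limsup_dQ(\Xi\le K)\le C/K'$ for all $K'\ge K$. Letting $K'\to\infty$ proves the divergence. The claim about $\theta_d$ follows from (6) and dominated convergence. $\Box$

**Proof of Theorem 3.**

**Part 1: prescribing the limit.** For $q\in[0,1]$, put $\theta^q=(1-q)\theta_-+q\theta_+$. This is jointly continuous in $q$ and $\lambda$. Hazards with continuous paths and values in a compact subinterval of $(\lambda_-,\lambda_+)$ are dense in $\Lambda$, by truncation and backward averaging. By a diagonal argument, it suffices to prove (a) for such a hazard and for $\theta^*\in(\theta_-,\theta_+)$.

Let $Z(u)=E(e^{\gamma Y}\mid\mathcal F_u)$ and $W^\gamma(v)=Z(1)/Z(v)$. Then
$$\theta[W^\gamma]=\theta_-+\int_0^1E\left\{a(v)\frac{E(Ye^{\gamma Y}\mid\mathcal F_v)}{E(e^{\gamma Y}\mid\mathcal F_v)}\right\}dv.$$
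This is continuous in $\gamma$. By (A2) it tends to $\theta_\pm$ as $\gamma\to\pm\infty$. Choose $\gamma$ so that it equals $\theta^*$.

Extend $\lambda/Z$ to negative times by its value at zero, and define
$$m_\varepsilon(u)=\frac1\varepsilon\int_{u-\varepsilon}^u\frac{\lambda(r)}{Z(r)}\,dr.$$
The continuous process $Zm_\varepsilon$ starts at $\lambda(0)$. Almost surely, it converges uniformly to $\lambda$ as $\varepsilon\downarrow0$. Let $\rho_\varepsilon$ be the first time it reaches $\lambda_-$ or $\lambda_+$, capped at 1, and let $\lambda_\varepsilon$ be this process stopped at $\rho_\varepsilon$. Almost surely $\rho_\varepsilon=1$ for all small $\varepsilon$, so $\lambda_\varepsilon\to\lambda$ in $\Lambda$.

The hazard $\lambda_\varepsilon$ satisfies (D) with the bounded drift $b=Zm_\varepsilon'I(u\le\rho_\varepsilon)$. Its martingale factor is $L(u)=m_\varepsilon(0)Z(\min(u,\rho_\varepsilon))$. By Theorem 2(ii), its limit is
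$$W(v)=Z(\rho_\varepsilon)/Z(\min(v,\rho_\varepsilon)).$$
Bounded convergence gives $\theta_\infty(\lambda_\varepsilon)\to\theta[W^\gamma]=\theta^*$.

**Part 2: genericity.** For fixed $d$, the map $\theta_d$ is continuous on $\Lambda$ by (1)–(3). For rational $q\in[0,1]$ and integer $n\ge1$, the set
$$\{\lambda:\ |\theta_d(\lambda)-\theta^q(\lambda)|<1/n\ \text{ for some }d\ge n\}$$
is therefore open. It is dense by Part 1. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. On it, $\theta^q$ is a limit point for every rational $q\in[0,1]$. The set of limit points is closed and contained in $[\theta_-,\theta_+]$, which proves (b). $\Box$

**Proof of Corollary 4.** Generate dropout under $\lambda$ and $\lambda'$ from the same path, by thinning the same Poisson process. The observed data differ with probability at most $E\int|\lambda-\lambda'|$. So for the hazards $\lambda_j$ in Theorem 3(a), the distribution of the sample converges in total variation to its distribution under $\lambda$.

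It follows that $P_\lambda\{\operatorname{dist}(\theta^*,\hat C_n)\le\varepsilon\}\ge1-\alpha$ for every $\varepsilon>0$. Let $\varepsilon\downarrow0$ to obtain the coverage claim. Integrating over $\theta^*$ gives the bound on expected length. $\Box$

**Proof of Theorem 5.** Constants now depend only on $\lambda_0$. For $j<d$, put $p_j=d\,P(T=j\mid X)$ and $\nu_{sj}=I(j\in A_{ts})/|A_{ts}|$. In (1), take
$$h_s=\sum_j\nu_{sj}p_j\quad(s\in\mathcal J),\qquad h_s=S(1)+\frac1d\sum_{j\in A_{ts}\setminus\{d\}}p_j\quad(s\notin\mathcal J).$$
These lie between positive constants.

**Part 1: upper bound.** Each $p_j$, and also $S(1)$, is within $C\delta$ of a deterministic value. For $s\in\mathcal J$, Cauchy–Schwarz gives
$$\|D_sh_s\|^2\le\Big(\sum_j\frac{\nu_{sj}^2}{\mu_j}\Big)\sum_j\mu_j\|D_sp_j\|^2.$$
For $s\notin\mathcal J$, it gives
$$\|D_sh_s\|^2\le2\|D_sS(1)\|^2+\frac2d\sum_{j<d}\|D_sp_j\|^2.$$
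Sum over $s$, use $\sum_s\|D_sZ\|^2\le\operatorname{Var}Z$, and optimize over $\mu$. We obtain
$$\sum_{s>t}\|D_sh_s\|^2\le C\delta^2(1+\kappa_t).\tag{13}$$
Lemma 6 and the trivial bound $E|W_{d,t}-1|\le2$ finish this part.

**Part 2: a least favorable hazard.** We may assume that $\mathcal J$ is nonempty, so that $\kappa_t\ge1$. For a probability vector $\pi$ on $\mathcal J$, put $\rho_j=(\sum_s\pi_s\nu_{sj}^2)^{1/2}$. The minimax theorem gives
$$\kappa_t=\max_\pi\inf_\mu\sum_j\frac{\rho_j^2}{\mu_j}=\max_\pi\Big(\sum_j\rho_j\Big)^2.$$
Fix a maximizing $\pi$.

By the atomless assumption, there are standard normal variables $\xi_s$ such that $\xi_s$ is a function of $X_{\le s}$ and is independent of $X_{<s}$. When $\rho_j>0$, define
$$B_j=\operatorname{sign}\Big(\rho_j^{-1}\sum_{s\in\mathcal J}\sqrt{\pi_s}\,\nu_{sj}\,\xi_s\Big),$$
and otherwise set $B_j=0$. Since $\nu_{sj}=0$ for $s>j$, the variable $B_j$ depends only on $X_{\le j}$. The argument of the sign is standard normal, so
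$$E(B_j\xi_s)=\sqrt{2/\pi}\;\sqrt{\pi_s}\,\nu_{sj}/\rho_j.$$

Let $\eta=c_0\min(\delta,\kappa_t^{-1/2})$ and $\varepsilon=\eta\sqrt{\kappa_t}$, so that $\eta\le\varepsilon\le c_0$. Define
$$a(u)=\lambda_0e^{-\lambda_0u}+\eta B_j,\qquad u_j<u\le u_{j+1}.$$
For small $c_0$, the hazard $a(u)/(1-\int_0^ua)$ is progressive and lies within $C\eta\le\delta$ of $\lambda_0$. With $U_s$ as in Lemma 6, let $N=\sum_{s>t}U_s$. Applying (13) with $C\eta$ in place of $\delta$ gives
$$EN^2=\sum_sEU_s^2\le C\sum_s\|D_sh_s\|^2\le C\varepsilon^2.\tag{14}$$

**Part 3: lower bound.** For $s\in\mathcal J$ we have $h_s=\bar h_s+\eta\sum_j\nu_{sj}B_j$, with $\bar h_s$ deterministic. Thus $\bar h_s/E_{s-1}h_s=1+O(\eta)$. The variable
$$G=\sum_{s\in\mathcal J}\sqrt{\pi_s}\,\bar h_s\,\xi_s$$
is centered normal with bounded variance. Orthogonality of martingale differences and (14) give
$$E(NG)\ge\sum_{s\in\mathcal J}\sqrt{\pi_s}\,E(\xi_sh_s)-C\eta\varepsilon=\sqrt{2/\pi}\;\eta\sum_j\rho_j-C\eta\varepsilon\ge\frac\varepsilon2$$
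for small $c_0$.

By (14), we can choose a constant $K$ such that $\|N\|\,\|G\,I(|G|>K)\|\le\varepsilon/4$. Then $E|N|\ge\varepsilon/(4K)$.

Finally, $|x-1|\ge\frac12\min(1,|\log x|)$ for $x>0$, and $\min(1,|N|)\ge|N|-N^2$. Lemma 6 and (14) therefore yield
$$E|W_{d,t}-1|\ge\tfrac12\Big(E|N|-EN^2-C\sum_sEU_s^2\Big)\ge\frac\varepsilon{8K}-C\varepsilon^2.$$
The constants $C$ and $K$ do not depend on $c_0$. For small $c_0$ the right side is at least $\varepsilon/(16K)$. Since $\varepsilon=c_0\min(1,\delta\sqrt{\kappa_t})$, the proof is complete. $\Box$
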